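# Empirical Minimization in a Fixed Class Is Almost Optimal for Aggregating Large Bounded Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that for every dictionary of $M$ functions bounded by 1 and every sample size $k$, there is a finite class with the following property. For every distribution with a target bounded by 1, with probability at least $1-e^{-x}$, each empirical minimizer of the squared loss in that class has a risk that exceeds the best one in the dictionary by at most $C^{\log^* k}(\log(Mk)+x)/k$. Here $\log^*$ is the iterated logarithm. When $M$ is at least a fixed power of $k$, no algorithm can improve the resulting worst-case rate by more than a factor of order $C^{\log^* k}$. The class depends on neither the data nor the distribution, and no penalty or randomization is used. The construction is not explicit, and we make no claim of computational efficiency.**

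***Index Terms*—Aggregation, doubling dimension, empirical minimization, function learning, statistical learning theory.**

## I. Introduction

The purpose of this note is to show that the slow rate of empirical minimization for a finite class can be removed almost completely without changing the algorithm. It is enough to change, once and for all, the class in which it is run.

Let $F$ be a set of $M$ functions on $\Omega$ that are bounded by 1, called the dictionary. The learner receives $k$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with an unknown distribution and with $|Y|\le1$. This includes *function learning*, in which $Y=T(X)$. The risk of a function $g$ is $R(g)=\mathbb E(g(X)-Y)^2$, and the *aggregation* problem is to produce $\hat g$ for which $R(\hat g)-\min_{f\in F}R(f)$ is small. An *empirical minimizer* in a class $G$ is any minimizer in $G$ of $\sum_{i\le k}(g(X_i)-Y_i)^2$.

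The choice $G=F$ fails for a geometric reason. Following the work of Lee, Bartlett, and Williamson [11], Mendelson proved a result whose squared loss version is as follows.

**Theorem 1.1 [13]:** Let $F$ be a $\mu$-Donsker class of functions bounded by 1, and let $\mathcal T\supset F$ be convex and uniformly bounded. Suppose that some $T\in\mathcal T$ has two nearest points in $F$, with respect to $L_2(\mu)$, whose losses are not almost surely equal. Then, for all large $k$, the expected excess risk of empirical minimization in $F$, maximized over $\mathcal T$, is at least $c/\sqrt k$, where $c>0$ does not depend on $k$.

For dictionaries of cardinality $M\le 2^k$, procedures that select an element of $F$ cannot beat $\sqrt{(\log M)/k}$ in the worst case [1], [5] (see also [9]), while the optimal rate among all procedures is $(\log M)/k$ [18], [2]. Passing to the convex hull repairs the geometry but makes the class too rich. For $M$ of order $\sqrt k$, the error can still be of order $1/\sqrt k$ [8].

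The optimal rate is attained by exponential weights, in expectation [5], [4]. It is attained with high probability by procedures that minimize over a set selected from the data [1], [8], [14], [6] or that modify the empirical criterion [10]. For empirical minimization in a class fixed in advance, the best published guarantee we know of for $M\ge\sqrt k$ is that of the convex hull, $\sqrt{\log(eM/\sqrt k)/k}$ [7].

This raises the question of whether the obstruction in Theorem 1.1 can be avoided only at the price of a much richer class. Our main result shows that the price is almost nothing. Let $\log^*k$ be the number of times $\log_2$ has to be applied to $k$ to reach a number that is at most 1. Thus, $\log^*k\le5$ for $k\le2^{65536}$.

**Theorem 1.2:** There is an absolute constant $C$ with the following property. Let $M,k\ge2$, and let $F$ consist of $M$ functions bounded by 1. There is a finite class $G$ of functions bounded by 2, depending only on $F$ and $k$, such that for every distribution of $(X,Y)$ with $|Y|\le1$ and every $x>0$, with probability at least $1-e^{-x}$, every empirical minimizer $\hat g$ in $G$ satisfies
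$$R(\hat g)\le\min_{f\in F}R(f)+C^{\log^*k}\,\frac{\log(Mk)+x}{k}.$$

The factor $C^{\log^*k}$ grows more slowly than any fixed iterate of the logarithm. If $k^a\le M\le 2^k$ for a fixed $a>0$, it is all that separates the bound from the optimal rate. We do not know whether it can be removed, or whether $\log(Mk)$ can be replaced by $\log M$ for small dictionaries. The proof uses the probabilistic method, but the resulting class works for all distributions simultaneously.

Behind Theorem 1.2 is a substitute for convexity.

**Definition 1.3:** A class $G\supset F$ is *$(K,\theta,\delta)$-star-like around $F$* if for every $f\in F$ and $g\in G$ there are $\tilde g\in G$ with $\|g-\tilde g\|_\infty\le\delta$ and a random element $h$ of $G$ such that, at every point of $\Omega$,
$$K\,\mathbb E_h(h-f)=\tilde g-f,\qquad K\,\mathbb E_h(h-f)^2\le\theta(\tilde g-f)^2.$$

A convex class containing $F$ is $(2,1/2,0)$-star-like, as one sees by taking $h=(f+g)/2$. Unlike convexity, this property can be obtained with hardly any increase in complexity. Below, $\dim_n$ is the largest doubling dimension with respect to $L_2$ metrics on $n$ points (Definition 2.2).

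**Theorem 1.4:** Let $M,k\ge2$ and $0<\theta<1$, and let $F$ consist of $M$ functions with values in $k^{-1}\mathbb Z\cap[-1,1]$. There are a number $2\le K\le\theta^{-1}C^{\log^*(Mk)}$ and a finite class $G\supset F$ of functions bounded by 2 that is $(K,\theta,1/k)$-star-like around $F$ and satisfies $\dim_{2k}(G)\le K\log(Mk)$.

The passage from Theorem 1.4 to Theorem 1.2 follows the offset method of [12] and [6]. Several other ingredients have classical sources. Replacing a function by a random one with the same mean is Maurey's method [16], our grids are Whitney decompositions [17], and storing a bit in a rounding decision is reminiscent of [3]. Spreading an expensive operation over many steps is a standard device for dynamic data structures [15].

We close with some notation. Unless stated otherwise, $C$ denotes an absolute constant that need not be the same at each occurrence. We write $P$ for the expectation with respect to $(X,Y)$ and $P_k$ for the empirical mean. The length of a word $u$ is $|u|$, and $t_+=\max\{t,0\}$. A *signed sum* is a sum with coefficients $\pm1$.

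## II. Preliminaries

The proof applies to any smooth, strongly convex loss.

**Assumption 2.1:** There are $\alpha,\beta,\gamma>0$ such that for every possible value $y$ of the target, $\ell(\cdot,y)$ is twice differentiable on $[-2,2]$, with $|\ell'|\le\gamma$ and $\alpha\le\ell''\le\beta$.

For a fixed $f\in F$, put $\mathcal L_g=\ell(g(X),Y)-\ell(f(X),Y)$.

**Definition 2.2:** For a class $H$, we write $\dim_n(H)\le D$ if the following holds for every finite measure $\nu$ supported on at most $n$ points and every $r>0$. Each subset of $H$ of $L_2(\nu)$ diameter at most $r$ is a union of at most $e^D$ sets of diameter at most $r/2$.

We identify sets with their indicators, so that the squared distance between $B$ and $B'$ is $\nu(B\triangle B')$. The dimension does not increase when one passes to a subfamily, takes complements, or intersects all members with a fixed set. A union of $m$ classes of dimension at most $D$ has dimension at most $D+\log m$.

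We will use Dudley's inequality in the following form [19, Th. 8.1.6]. Let $(U_g)$ be a process on a finite metric space $(H,d)$ with $\Pr(|U_g-U_{g'}|>t\,d(g,g'))\le2e^{-t^2/2}$ for all $t>0$. Then, for $u>0$, with probability at least $1-2e^{-u}$,
$$\max_{g,g'}|U_g-U_{g'}|\le C\int_0^\infty\sqrt{\log \mathcal N(H,r)}\,dr+C\sqrt u\,\operatorname{diam}(H),\tag{2.1}$$
where $\mathcal N(H,r)$ is the covering number. If $H$ has the doubling property of Definition 2.2, the right-hand side is at most $C\sqrt{D+u}\,\operatorname{diam}(H)$.

### A. An Outline of the Proof

The lower bound in [13] comes from a tie between two distant functions. In a star-like class, a tie between $f\in F$ and a distant $g\in G$ is harmless, because some $h\in G$ is then considerably better than both. Only the dimension of $G$ remains to be paid for.

The obvious way of making a class star-like is to close it under the maps $g\mapsto(f+g)/2$. At resolution $1/k$, an element of that closure depends on about $\log k$ members of $F$, which gives a dimension bound of order $\log M\log k$. The older members cannot simply be forgotten, since Definition 1.3 forces $h=f$ at every point where $\tilde g=f$.

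We separate the size of $g-f$ from the rest of the information it carries. An element of our class is obtained by rounding a member of $F$ up or down to a grid, on a certain set. The grid depends on just one more member of $F$ and on a short binary word. All the older history is stored in two sets from a family $\mathcal B$, which determine where and in which direction to round.

Each time the history grows, such a set is intersected with one of polynomially many simple sets. We therefore need a family of small dimension in which these intersections are short signed sums of members. A random tree can store a history of length $L$ in small dimension. One operation on it has to be spread over about $\log L$ steps, during which the history is stored in a second, shorter tree, and so on. This recursion is the source of $\log^*$.

## III. Detailed Proof

We begin with the statistical part of the argument.

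**Theorem 3.1:** Let $\ell$ satisfy Assumption 2.1. Let $G$ be a finite class bounded by 2 that is $(K,\alpha/(2\beta),1/k)$-star-like around $F$, with $\dim_{2k}(G)\le D$, where $K\ge2$ and $D\ge1$. For every $f\in F$ and $x>0$, with probability at least $1-e^{-x}$, every empirical minimizer of $\ell$ in $G$ satisfies
$$P\mathcal L_{\hat g}\le cK(D+x)/k,$$
where $c$ depends only on $\alpha,\beta,\gamma$.

*Proof:* In this proof, $c$ and $c_1$ depend only on $\alpha,\beta,\gamma$. Put $q_g=(g-f)^2$, and take $\tilde g$ and $h$ from Definition 1.3. By Taylor's formula, pointwise,
$$K\,\mathbb E_h\mathcal L_h\le\ell'(f,Y)(\tilde g-f)+\frac\alpha4q_{\tilde g}\le\mathcal L_{\tilde g}-\frac\alpha4q_{\tilde g}\le\mathcal L_g-\frac\alpha4q_g+\frac ck.$$
Apply $P_k$ with $g=\hat g$, and use $P_k\mathcal L_{\hat g}\le P_k\mathcal L_h$. With $\eta=\alpha/(4K)$, we obtain $P_k\mathcal L_{\hat g}\le-\eta P_kq_{\hat g}+c/k$. Hence,
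$$P\mathcal L_{\hat g}\le W+\frac ck,\qquad W=\max_{g\in G}\big[(P-P_k)\mathcal L_g-\eta P_kq_g\big].$$

Let $Z_i=(X_i,Y_i)$, let $(Z_i')$ be an independent sample with empirical mean $P_k'$, and put $\phi_g=\mathcal L_g+\eta q_g/2$. Then
$$(P_k'-P_k)\mathcal L_g-\eta P_kq_g=(P_k'-P_k)\phi_g-\frac\eta2(P_k+P_k')q_g.$$
By Jensen's inequality and symmetrization, $\mathbb Ee^{\lambda kW}\le\mathbb Ee^{\lambda W'}$ for $\lambda>0$, where
$$W'=\max_{g\in G}\Big[U_g-\frac\eta2\|g-f\|^2\Big],\qquad U_g=\sum_{i=1}^k\varepsilon_i\big(\phi_g(Z_i')-\phi_g(Z_i)\big).$$
Here the $\varepsilon_i$ are independent signs and $\|\cdot\|$ is the Euclidean norm on the $2k$ sample points.

Condition on both samples. Since $U_f=0$ and $|\phi_g-\phi_{g'}|\le c|g-g'|$, inequality (2.1) shows that with probability at least $1-2e^{-u}$,
$$\max_{\|g-f\|\le r}U_g\le c_1r\sqrt{D+u}.$$
Use this for every $j\ge0$, with $u=x+j$ and $r=r_j=2^{j+3}c_1\sqrt{D+x}/\eta$. The right-hand side is at most $\eta r_j^2/8$, which equals $\eta r_{j-1}^2/2$ when $j\ge1$. Thus, with probability at least $1-4e^{-x}$,
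$$W'\le\eta r_0^2/8=8c_1^2(D+x)/\eta.$$
Integration gives $\mathbb Ee^{\lambda W'}\le5e^{D/2}$ for $\lambda=\eta/(16c_1^2)$, and Markov's inequality completes the proof. □

### A. Constructing the Family of Sets

**Theorem 3.2:** Let $N\ge2$ be an integer, let $2\le|\Omega|\le2^N$, and let $\mathcal A$ be a nonempty family of at most $N$ subsets of $\Omega$. Put $K_0=C_0^{\log^*N}$, where $C_0$ is a suitable absolute constant. There is a family $\mathcal B\supset\mathcal A\cup\{\Omega\}$, closed under complements, such that:

1) for $A\in\mathcal A$ and $B\in\mathcal B$, the function $1_{A\cap B}$ is a signed sum of at most $K_0$ indicators of members of $\mathcal B$;
2) $\dim_N(\mathcal B)\le K_0\log N$.

We first deal with a limited number of intersections. A *scheme of length $L$ and cost $K$* is a sequence of families $\mathcal B_0,\dots,\mathcal B_L$, all containing $\emptyset$ and with $\Omega\in\mathcal B_0$, that has the following property. For $j<L$, $A\in\mathcal A$, and $B\in\mathcal B_j$, the function $1_{A\cap B}$ is a signed sum of $K$ indicators of members of $\mathcal B_{j+1}$. Shorter sums can be padded with $\emptyset$. The *dimension* of the scheme is $\dim_N(\bigcup_j\mathcal B_j)$.

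Fix a finite alphabet $\Sigma$ and $1\le L\le N$. A *path* is a word of length at most $2L$ in the letters $(\sigma,a)\in\Sigma\times\mathbb Z_4$. We call $\sigma$ the label and $a$ the color of the step $(\sigma,a)$. Suppose that a coloring $\chi_{v,\sigma}:\Omega\to\mathbb Z_4$ is given for every path $v$ with $|v|<2L$ and every $\sigma\in\Sigma$. Define
$$S(\emptyset)=\Omega,\qquad S\big(v(\sigma,a)\big)=S(v)\cap\{\chi_{v,\sigma}=a\}.$$
For each $\sigma$, the four sets $S(v(\sigma,a))$ partition $S(v)$.

For $i\le|w|$ and $c\in\{1,2,3\}$, let $w^{i,c}$ be the path made of the first $i$ steps of $w$, with $c$ added to the color of the last one. Put
$$R_c(w,I)=\bigcup_{i\in I,\ i\le|w|}S(w^{i,c}),\qquad R_c(w)=R_c(w,\{1,\dots,|w|\}).$$
The sets $S(w^{i,c})$, together with $S(w)$, partition $\Omega$. Finally, let $\nu_s(T)$ be the $\nu$-mass that is left in $T$ after its $s$ heaviest points are removed.

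**Lemma 3.3:** One can choose the colorings and an integer $s\le C\log(N|\Sigma|)$ so that the following holds. For every measure $\nu$ supported on at most $N$ points and every $Z\subset\Omega$, there is a set $V$ of at most $(N|\Sigma|)^C$ paths with this property. Whenever
$$R_c(w)\subset B\subset\Omega\setminus R_3(w)\quad\text{for some }c\in\{1,2\},\tag{3.1}$$
the path $w$ has an initial segment $v\in V$ for which either $v=w$ or $\nu_s(S(v))\le\nu(B\triangle Z)/8$.

*Proof:* Choose all the colors independently and uniformly. A *list* is a sequence of at most $N$ distinct points, together with a subset $Z$ of them. There are at most $(3|\Omega|)^N$ lists. Fix one, ignore the points outside it, and let $S(v)[j]$ consist of the first $j$ points of $S(v)$.

Call $(v,\sigma)$ *balanced* if, for all $a,a'\in\mathbb Z_4$ and $s\le j\le|S(v)|$, the set
$$\{x\notin Z:\chi_{v,\sigma}(x)=a\}\cup\{x\in Z:\chi_{v,\sigma}(x)=a'\}\tag{3.2}$$
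contains between $j/6$ and $j/3$ points of $S(v)[j]$. In that case, the four steps from $v$ with label $\sigma$ are also called balanced. Given $S(v)$, each count is binomial with parameters $j$ and $1/4$. By Hoeffding's inequality, the pair is unbalanced with probability at most $p=32\sum_{j\ge s}e^{-j/72}$. Choose $s\le C\log(N|\Sigma|)$ so that $5e^2|\Sigma|p\le1$.

The *cluster* of a path $v_0$ consists of $v_0$ and its extensions by unbalanced steps. Condition on the colorings along $v_0$, and explore the cluster one path at a time. Each path reveals at most $|\Sigma|$ fresh colorings, and each unbalanced pair adds four paths. If the cluster has more than $4q+1$ members, at least $q$ of the first $5q|\Sigma|$ revealed pairs are unbalanced. This has probability at most
$$\binom{5q|\Sigma|}{q}p^q\le e^{-q}.$$
Let $q$ be the least integer for which $e^q>(3|\Omega|)^N(4|\Sigma|)^{2L+1}$, so that $q\le(N|\Sigma|)^C$. By the union bound, we can fix colorings for which every cluster, for every list, has at most $4q+1$ members.

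Given $\nu$ and $Z$, list the support of $\nu$ in order of nonincreasing mass. Let $V$ be the set of paths with at most four balanced steps. Then
$$|V|\le5(4q+1)^5(4|\Sigma|)^4\le(N|\Sigma|)^C.$$

Let $p_1\ge p_2\ge\cdots$ be the masses of the points of some $S(v)$, followed by a zero. For $T\subset S(v)$,
$$\nu_s(T)=\sum_j(p_j-p_{j+1})\big(|T\cap S(v)[j]|-s\big)_+,$$
and the same formula with $s=0$ gives $\nu(T)$. Suppose that $w$ makes a balanced step from $v$ to $v'=v(\sigma,a)$. Since $(j/3-s)_+\le(j-s)_+/3$, the case $a'=a$ of (3.2) gives
$$\nu_s(S(v'))\le\nu_s(S(v))/3.$$
By (3.1), the part of $S(v)$ that lies in the set (3.2) with colors $a+c$ and $a+3$ is contained in $B\triangle Z$. Therefore,
$$\nu_s(S(v))\le6\nu(B\triangle Z).$$
If $w$ has fewer than four balanced steps, take $v=w$. Otherwise, stop just after the fourth one. At that point $\nu_s(S(v))\le(6/81)\,\nu(B\triangle Z)$. □

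The next lemma increases the length of a scheme exponentially.

**Lemma 3.4:** Let $1\le L\le N$ and $m=\lceil\log_2(2L)\rceil$. If there is a scheme of length $2m$, cost $K$, and dimension at most $D$, then there is a scheme of length $L$, cost $36K$, and dimension at most $2D+C\log(NK)$.

*Proof:* Put $\Sigma=\mathcal A\times\{1,\dots,K\}$. We attach a set $B(u)$ to every word $u$ over $\Sigma$, so that $B(\emptyset)=\Omega$ and
$$1_{A\cap B(u)}=\sum_{i=1}^K\pm1_{B(u(A,i))}.\tag{3.3}$$
For $|u|<2m$, use a representation provided by the given scheme. For $|u|\ge2m$, let the first set on the right be $A\cap B(u)$, and let the others be empty. The family $\{B(u):|u|\le2m\}$ has dimension at most $D$.

Take colorings from Lemma 3.3, and put $j(r)=\min\{r,2(r-m)_+\}$. A *load* over a path $w$ is a set of one of two types.

- *Type I, with color $c\in\{1,2\}$:* a set $R_c(w,I)\cap B(u)$, where $|u|<m$ and $I$ is a dyadic subinterval of $\{1,\dots,2^m\}$ of length $2^{m-|u|}$.
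- *Type II:* a set $S(w)\cap B(u)$, where the labels of the last $j(|u|)$ steps of $w$ are, in order, the first $j(|u|)$ letters of $u$.

For $0\le t\le L$, let $\mathcal B_t'$ consist of the sets $R_c(w)$ and $R_c(w)\cup Q$, where $|w|\le2t$, $c\in\{1,2\}$, and $Q$ is a load over $w$ that is either of type II or of type I with color $3-c$. The unions are disjoint, and all these sets satisfy (3.1). Empty words show that each $\mathcal B'_t$ contains $\emptyset$ and $\Omega$.

*The cost.* Let $A\in\mathcal A$ and $|w|\le2t$, where $t<L$.

To intersect a load of type I with $A$, apply (3.3) and split $I$ into halves. This gives a signed sum of $2K$ indicators. If $|u|+1<m$, the resulting sets are loads of type I. If $|u|+1=m$, each is empty or has the form $S(w^{i,c})\cap B(u')$, which is a load of type II because $j(m)=0$.

To intersect a load of type II with $A$, apply (3.3). For each new word $u'$, extend $w$ by $j(|u'|)-j(|u|)\le2$ steps, labeled by the next letters of $u'$, and sum over their colors. This gives at most $16K$ loads of type II.

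The set $R_c(w)$ is itself a load of type I, with $u=\emptyset$. Hence, for $B\in\mathcal B'_t$, the function $1_{A\cap B}$ is a signed sum of at most $18K$ indicators of loads $Q'$ over paths $w'$ with $|w'|\le2t+2$. For a suitable $c'\in\{1,2\}$,
$$1_{Q'}=1_{R_{c'}(w')\cup Q'}-1_{R_{c'}(w')},$$
and both sets on the right belong to $\mathcal B'_{t+1}$. Thus, the cost is $36K$.

*The dimension.* Let $\nu$ be supported on at most $N$ points, and let $\mathcal U\subset\bigcup_t\mathcal B_t'$ satisfy $\nu(B\triangle B')\le\varepsilon$ for all $B,B'\in\mathcal U$. Fix $Z\in\mathcal U$, and let $V$ be as in Lemma 3.3. Choose a description of each $B\in\mathcal U$, and classify $B$ according to:

- the initial segment $v\in V$ given by Lemma 3.3, and whether $v=w$;
- the color $c$, the type of the load (or its absence), and, where defined, $I$ and $|u|$;
- the trace of $B$ on the $s$ heaviest points of $S(v)$.

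Since $|u|\le\max\{2m,2L\}$ and $2^m\le4L$, there are at most $(NK)^C$ classes.

Fix a class. Put $T=R_{3-c}(v,I)$ if the load is of type I, put $T=S(v)$ if it is of type II and $v=w$, and put $T=\emptyset$ otherwise. Every member $B$ of the class agrees with
$$R_c(v)\cup(T\cap B(u))$$
everywhere if $v=w$, and outside $S(v)$ if $v\ne w$. In the second case, two members differ inside $S(v)$ on a set of mass at most $\varepsilon/8$.

If $T=\emptyset$, the class already has squared diameter at most $\varepsilon/8$. If $T\ne\emptyset$ and $|u|>2m$, then the load is of type II, $v=w$, and $j(|u|)=|u|$. Hence, $v$ and $|u|$ determine $u$, and the class has one member.

In the remaining case, $|u|\le2m$ and $B\cap T=B(u)\cap T$. The sets $B(u)$ that occur have squared diameter at most $\varepsilon$ for the restriction of $\nu$ to $T$. They can therefore be split into $e^{2D}$ groups of squared diameter at most $\varepsilon/16$ for that measure. The corresponding sets $B$ have squared diameter at most $\varepsilon/16+\varepsilon/8\le\varepsilon/4$, as required. □

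*Proof of Theorem 3.2:* For $L\le10$, the intersections of at most $j$ members of $\mathcal A$, together with $\emptyset$, form a scheme of cost 1 and dimension at most $C\log N$. For $L>10$, we have $2\lceil\log_2(2L)\rceil<L$, and at most $C\log^*N$ iterations of this map take any $L\le N$ to a value that is at most 10.

After $r$ applications of Lemma 3.4, the cost is $36^r$ and the dimension is at most $C2^r(\log N+r)$. So for $L=\lceil\log_2|\Omega|\rceil$ there is a scheme $(\mathcal B_j)$ of length $L$, cost $K_1\le C^{\log^*N}$, and dimension at most $K_1\log N$.

Give the points of $\Omega$ distinct binary names of length $L$. A *cylinder of order $j$* is a set obtained by prescribing the first $j$ bits. Put
$$\mathcal B^0=\{B\cap H:\ 0\le j\le L,\ B\in\mathcal B_j,\ H\text{ is a cylinder of order }j\}.$$
This family contains $\Omega$ and satisfies 1) with $2K_1$ terms. Indeed, if $j<L$, use the scheme and split the cylinder in two. If $j=L$, then $B\cap H$ has at most one point, so its intersection with $A$ is itself or is empty.

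A set of $N$ points meets at most $N(L+1)$ cylinders, counted with their orders, and the other cylinders produce null sets. Hence,
$$\dim_N(\mathcal B^0)\le K_1\log N+C\log N.$$

Let $\mathcal B$ consist of the members of $\mathcal B^0\cup\mathcal A$ and their complements. This adds at most $C\log N$ to the dimension. Since $A=A\cap\Omega$, every indicator from $\mathcal B$ is a signed sum of at most $2K_1+1$ indicators from $\mathcal B^0$. Therefore, 1) holds with $2K_1(2K_1+1)$ terms. □

### B. Constructing the Class

We turn to the grids. Fix $0<\kappa\le1/100$.

**Lemma 3.5:** Let $\Lambda\subset\mathbb R$ be nonempty and closed, and put $\rho=\operatorname{dist}(\cdot,\Lambda)$. For $i\in\{0,1\}$, there are closed sets $\Lambda_i\supset\Lambda$, with distance functions $\rho_i$, and maps $\Psi_i^+,\Psi_i^-:\mathbb R\to\Lambda_i$, such that for every $y\in\mathbb R$ and $p=\Psi_i^\pm(y)$:

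1) $\rho_i(y)\le|p-y|\le\min\{\kappa\rho(y),10\rho_i(y)\}$, and the points $\Psi_i^+(y),\Psi_i^-(y)$ either coincide or lie on opposite sides of $y$;
2) if $|p-z|>20\rho_i(z)$, then $|y-z|/3\le|p-z|\le22|y-z|$;
3) the quantities
$$e(y)=\sum_{i=0}^1\Big(\frac{\Psi_i^+(y)+\Psi_i^-(y)}2-y\Big),\qquad d(y)=\sum_{i=0}^1\frac{\Psi_i^+(y)-\Psi_i^-(y)}2$$
satisfy $d(y)\ge0.4\,\kappa\rho(y)$ and $|e(y)|\le d(y)/2$.

*Proof:* On each component of $\mathbb R\setminus\Lambda$, fix a primitive $t$ of $1/(\kappa\rho)$. It is an increasing bijection from the component onto $\mathbb R$. Since $\rho$ is 1-Lipschitz, $\log\rho$ is $\kappa$-Lipschitz as a function of $t$. Thus, within a component,
$$e^{-\kappa}\le\frac{z-y}{\kappa\rho(y)(t(z)-t(y))}\le e^\kappa\qquad\text{if }0<|t(z)-t(y)|\le1.\tag{3.4}$$
Let $\Lambda_i$ be the union of $\Lambda$ and the sets $t^{-1}(\mathbb Z+i/2)$. For $y\in\Lambda$, put $\Psi_i^\pm(y)=y$, in which case all the claims are immediate. Otherwise, define $\Psi_i^\pm(y)$ in the component of $y$ by
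$$t(\Psi_i^\pm(y))=i/2+\big\lfloor t(y)-i/2+0.5\pm0.4\big\rfloor.$$
In the coordinate $t$, either both maps choose the nearest grid point, which is within $0.1$ of $t(y)$, or they choose the two neighboring grid points, which are at distances between $0.1$ and $0.9$. Together with (3.4), this proves 1).

Under the hypothesis of 2),
$$|p-z|\le10\rho_i(y)+|y-z|\le10\rho_i(z)+11|y-z|\le|p-z|/2+11|y-z|,$$
which gives the upper bound. For the lower bound, let $z'$ be a point of $\Lambda_i$ nearest to $z$. The hypothesis implies that $z'\ne p$. By (3.4), applied at $p$,
$$|p-y|\le0.9e^\kappa\kappa\rho(p)\le e^{-\kappa}\kappa\rho(p)\le|p-z'|\le2|p-z|.$$
Hence, $|y-z|\le3|p-z|$.

For 3), first compute $e$ and $d$ in the coordinate $t$. If the two roundings coincide for one grid, then $d=1/2$ and $|e|\le0.2$. Otherwise, $d=1$ and $e=1/2-2r$, where $r\in[0.1,0.4]$ is the residue of $t(y)$ modulo $1/2$, so that $|e|\le0.3$. By (3.4), the true values, divided by $\kappa\rho(y)$, differ from these by less than $0.02$. □

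Start with $\Lambda_\emptyset=\{0\}$, and apply the lemma repeatedly. For a binary word $\tau$, its application to $\Lambda_\tau$ produces the sets $\Lambda_{\tau i}$, the maps $\Psi^\pm_{\tau i}$, and the functions $e_\tau,d_\tau$. Let $\rho_\tau$ be the distance to $\Lambda_\tau$. By 1), for nonempty $\tau$,
$$\rho_\tau(y)\le|\Psi^\pm_\tau(y)-y|\le\kappa^{|\tau|}|y|.\tag{3.5}$$

It suffices to prove Theorem 1.4 when $\Omega=(k^{-1}\mathbb Z\cap[-1,1])^M$ and $F$ consists of the coordinate functions. The general case follows by composition with $x\mapsto(f(x))_{f\in F}$.

Put $J=1+\lceil\log_2k\rceil$. For $f,f_1,f_2\in F$ and $1\le|\tau|\le J$, define
$$\psi_\pm=f_2+\Psi_\tau^\pm(f_1-f_2),\qquad E_\pm=\big\{|\psi_\pm-f|>20\rho_\tau(f-f_2)\big\}.$$
Let $\mathcal E$ consist of $\Omega$, all the sets $E_\pm$, and their complements. Then $|\mathcal E|\le(Mk)^C$.

Let $\mathcal B$ be a family that contains $\Omega$ and is closed under complements; it will be specified below. The class $G$ consists of the functions
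$$g[f_1,f_2,\tau,E,B_1,B_2]=\begin{cases}f_1&\text{outside }E\cap B_1,\\ \psi_+&\text{on }E\cap B_1\cap B_2,\\ \psi_-&\text{on }(E\cap B_1)\setminus B_2,\end{cases}\tag{3.6}$$
where $E\in\mathcal E$ and $B_1,B_2\in\mathcal B$. It is finite, it contains $F$, and by (3.5) it is bounded by 2.

**Lemma 3.6:** Let $g$ be given by (3.6), and let $f\in F$. Then $g-f$ is the sum of six terms $1_{E'\cap B'}1_{B''}\,v$, with $E'\in\mathcal E$ and $B',B''\in\mathcal B$. For each term there are $f'\in F$ and $\tau'\in\{\emptyset,\tau\}$ such that the function $\rho'=\rho_{\tau'}(f-f')$ satisfies
$$|v|\le22\rho',\qquad 1_{E'\cap B'}\,\rho'\le3|g-f|.\tag{3.7}$$
Moreover, $v$, $f'$, and $\tau'$ do not depend on $B_1$ or $B_2$.

*Proof:* Put $B_+=B_2$ and $B_-=B_2^c$. The terms are listed below, with each of the last two rows used for both signs.

| $E'$ | $B'$ | $B''$ | $v$ | $(f',\tau')$ |
|---|---|---|---|---|
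| $\Omega$ | $B_1^c$ | $\Omega$ | $f_1-f$ | $(f_1,\emptyset)$ |
| $E^c$ | $\Omega$ | $B_1$ | $f_1-f$ | $(f_1,\emptyset)$ |
| $E_\pm$ | $B_\pm$ | $B_1$ | $1_{E\cap E_\pm}(\psi_\pm-f)$ | $(f_1,\emptyset)$ |
| $E$ | $B_1$ | $B_\pm$ | $1_{E_\pm^c}(\psi_\pm-f)$ | $(f_2,\tau)$ |

The first two rows add up to $1_{(E\cap B_1)^c}(g-f)$, and the last two add up to $1_{E\cap B_1}(g-f)$.

In the first three rows, $\rho'=|f-f_1|$. In the first two, $g=f_1$ on $E'\cap B'$, so (3.7) is clear. For the third, part 2) of Lemma 3.5, with $y=f_1-f_2$ and $z=f-f_2$, shows that
$$\rho'/3\le|\psi_\pm-f|\le22\rho'\quad\text{on }E_\pm.$$
This proves (3.7), because $g$ equals $f_1$ or $\psi_\pm$ at each point of $B_\pm$. In the last row, $|v|\le20\rho'$ by the definition of $E_\pm$. On $E\cap B_1$, we have $g-f_2\in\Lambda_\tau$, and therefore $\rho'\le|g-f|$. □

*Proof of Theorem 1.4:* For each term in Lemma 3.6, put $e=e_{\tau'}(f-f')$, $d=d_{\tau'}(f-f')$, and
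$$\lambda_1=-\frac{2e}d,\qquad\lambda_2=\frac{\kappa v}{55d}.$$
Where $d=0$, we also have $e=v=0$, and we set $\lambda_1=\lambda_2=0$. By Lemma 3.5 and (3.7), both functions are bounded by 1. They do not depend on $\mathcal B$, there are at most $(Mk)^C$ of them in total, and each takes at most $2(2k+1)^3$ values.

Let $\mathcal A$ be the family of all their level sets $\{\lambda>t\}$. There is an integer $N=(Mk)^C$, independent of $\kappa$, that bounds $|\mathcal A|$, $\log_2|\Omega|$, and $2k$. We make our choices in the following order. First, $K_0=C_0^{\log^*N}$. Next, $\kappa=\theta/(36000K_0)$, which determines $\mathcal A$. Finally, $\mathcal B$ is the family provided by Theorem 3.2.

*The class is star-like.* Fix $f\in F$ and $g$ as in (3.6). If $|\tau|=J$, then $\|g-f_1\|_\infty\le1/k$ by (3.5). In that case take $\tilde g=f_1$, which has a representation (3.6) with $|\tau|=1$. Otherwise, take $\tilde g=g$. In both cases, Lemma 3.6 applies to $\tilde g$ with $|\tau|<J$.

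Write $\epsilon_B=2\cdot1_B-1$, and let $\mathcal C$ be the convex hull of $\{\epsilon_B:B\in\mathcal B\}$. It is symmetric, and it contains $1_B=(\epsilon_B+\epsilon_\Omega)/2$ for every $B\in\mathcal B$. Any function $\lambda$ bounded by 1 satisfies
$$\lambda=\frac12\int_{-1}^1\epsilon_{\{\lambda>t\}}\,dt.$$

Consider one of the six terms. By the last identity, $\lambda_1\in\mathcal C$, and $\lambda_21_{B''}$ is an average of functions $2\cdot1_{A\cap B''}-1_{B''}$ with $A\in\mathcal A$. By Theorem 3.2, it belongs to $3K_0\mathcal C$. Hence, there is a random set $B\in\mathcal B$ for which
$$\mathbb E\epsilon_B=\frac{\lambda_1}2+\frac{\lambda_21_{B''}}{6K_0}.$$
Choose $i\in\{0,1\}$ uniformly and independently of $B$, and put $h=g[f,f',\tau'i,E',B',B]\in G$. Then
$$\mathbb E(h-f)=\frac12\,1_{E'\cap B'}\,(e+d\,\mathbb E\epsilon_B)=\frac{\kappa}{660K_0}\,1_{E'\cap B'}1_{B''}\,v.$$
Also, by Lemma 3.5 and (3.7),
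$$|h-f|\le\kappa1_{E'\cap B'}\,\rho'\le3\kappa|\tilde g-f|.$$

Now choose the term uniformly at random as well. With $K=3960K_0/\kappa$,
$$K\,\mathbb E(h-f)=\tilde g-f,\qquad K\,\mathbb E(h-f)^2\le9K\kappa^2(\tilde g-f)^2\le\theta(\tilde g-f)^2.$$
Note that $K\le CK_0^2/\theta$. One may also increase $K$, by letting $h=f$ with a suitable probability.

*The dimension.* There are at most $(Mk)^C$ choices of $(f_1,f_2,\tau,E)$, so it is enough to treat one of them. Put $r=1_E\,\rho_\tau(f_1-f_2)$ and $H=\{\psi_+\ne\psi_-\}$. If $g$ and $g'$ correspond to $(B_1,B_2)$ and $(B_1',B_2')$, part 1) of Lemma 3.5 gives
$$r1_\Delta\le|g-g'|\le20\,r1_\Delta,$$
where
$$\Delta=(B_1\triangle B_1')\cup\big(H\cap B_1\cap B_1'\cap(B_2\triangle B_2')\big).$$

Consider a set of such functions with $L_2(\nu)$ diameter at most $\delta$, where $\nu$ is supported on at most $2k$ points. Put $\nu'=r^2\nu$, $b=1/4800$, and $D_0=K_0\log N$. Every pair in the set satisfies $\nu'(\Delta)\le\delta^2$. We can therefore split the set into $e^{CD_0}$ groups, in each of which $\nu'(B_1\triangle B_1')\le b\delta^2$.

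Within a group, fix one of the sets $B_1$, and let $T=H\cap B_1$. Every pair in the group satisfies
$$\nu'\big(T\cap(B_2\triangle B_2')\big)\le(1+2b)\delta^2.$$
Split the group into $e^{CD_0}$ parts in which this quantity is at most $b\delta^2$. In each part, $\nu'(\Delta)\le3b\delta^2$, so the diameter is at most $20\sqrt{3b}\,\delta=\delta/2$.

It follows that $\dim_{2k}(G)\le CK_0\log(Mk)$. Since $\log^*N\le\log^*(Mk)+C$, the theorem follows. □

We can now state the main result for a general loss.

**Theorem 3.7:** Let $\ell$ satisfy Assumption 2.1, let $M,k\ge2$, and let $F$ consist of $M$ functions bounded by 1. There is a finite class $G$ bounded by 2, depending only on $F$, $k$, and $\beta/\alpha$, with the following property. For every distribution, every $f\in F$, and every $x>0$, with probability at least $1-e^{-x}$, every empirical minimizer of $\ell$ in $G$ satisfies
$$P\mathcal L_{\hat g}\le c\,C^{\log^*k}\,\frac{\log(Mk)+x}k,$$
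where $c$ depends only on $\alpha,\beta,\gamma$.

*Proof:* If $M>2^k$, take $G=F$. The claim is then trivial, since $|\mathcal L_g|\le2\gamma$. Otherwise, $\log^*(Mk)\le\log^*k+2$. Round the values of each member of $F$ to the nearest multiple of $1/k$, which changes its loss by at most $\gamma/k$. Apply Theorem 1.4 to the rounded dictionary with $\theta=\alpha/(2\beta)$, and then apply Theorem 3.1 with $D=K\log(Mk)$. The resulting bound is $cK^2(\log(Mk)+x)/k+\gamma/k$, which has the required form. □

When $|Y|\le1$, the squared loss satisfies Assumption 2.1 with $\alpha=\beta=2$ and $\gamma=6$. Taking $f$ to be a minimizer of the risk in $F$ gives Theorem 1.2.
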